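\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,fullpage,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fRF}{\hat f^{(\mathsf{RF})}_\lambda}
\newcommand{\fK}{\hat f^{(\mathsf{K})}_\lambda}
\newcommand{\fL}{\hat f^{(\ell)}_\lambda}
\newcommand{\tD}{\tilde\Delta_\ell}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\bk}{\boldsymbol{k}}
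\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bD}{\boldsymbol{D}}
\newcommand{\bE}{\boldsymbol{E}}
\newcommand{\bG}{\boldsymbol{G}}
\newcommand{\bH}{\boldsymbol{H}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bW}{\boldsymbol{W}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bphi}{\boldsymbol{\phi}}
\newcommand{\bpsi}{\boldsymbol{\psi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\beps}{\boldsymbol{\eps}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Generalization of Overparameterized Random Feature Regression\\ via Least Squares over the Neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang and Zhu proved that, for $n$ nearly orthogonal deterministic data points, the generalization errors of random feature ridge regression (RFRR) with $N$ neurons and of kernel ridge regression (KRR) differ by $O(\sqrt{n/N})$ up to logarithms. We give a short proof of this theorem. At a test point, the weights that KRR puts on the labels solve a population least squares problem, and the weights of RFRR solve its empirical version, in which the neurons are the samples. The theorem then follows from one variance computation and a lower bound on the empirical kernel within a constant factor. No matrix concentration inequality is needed, and the resulting bound is free of the ridge parameter. The polynomial kernel approximation and the lower bound on the generalization error follow in a few lines each. We also show by an example that one implication in the original hypotheses has to be read in the direction in which the original proof uses it.
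\end{abstract}

\section{Introduction}
A two-layer neural network whose first layer is frozen at a random initialization is a linear model in random features \cite{RR07}. Fitting its second layer with a ridge penalty gives random feature ridge regression (RFRR), and letting the width tend to infinity gives kernel ridge regression (KRR). We are interested in how wide the network must be for the two to generalize equally well.

Let $\bX=[\bx_1,\dots,\bx_n]\in\R^{d\times n}$ be deterministic data with labels $\by\in\R^n$, let $\bx_0=\bx$ be a test point, and let $\sigma$ be an activation function. We regard each data point as a function of a neuron $\bw\in\R^d$:
\[
\phi_i(\bw):=\sigma(\bw^\top\bx_i)\quad(0\le i\le n),\qquad \bphi:=(\phi_1,\dots,\phi_n)^\top .
\]
Let $\bw_1,\dots,\bw_N$ be the rows of the first layer $\bW$. Write $\sP F:=\E F(\bw)$ for $\bw\sim\cN(0,\Id)$, and $\sP_NF:=\frac1N\sum_{j=1}^NF(\bw_j)$. The expected and empirical kernels are
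\[
\bK:=\sP(\bphi\bphi^\top),\quad \bk:=\sP(\bphi\phi_0),\qquad \bK_N:=\sP_N(\bphi\bphi^\top),\quad \bk_N:=\sP_N(\bphi\phi_0).
\]
For a ridge parameter $\lambda\ge0$, the two predictors are $\fK(\bx)=\ba^\top\by$ and $\fRF(\bx)=\ba_N^\top\by$, where
\begin{equation}\label{eq:weights}
\ba:=(\bK+\lambda\Id)^{-1}\bk,\qquad \ba_N:=(\bK_N+\lambda\Id)^{-1}\bk_N .
\end{equation}

The central result of Wang and Zhu \cite[Theorem 2.11]{WZ23} says that, for nearly orthogonal data and a single-neuron teacher, these predictors have asymptotically the same generalization error once $N/n$ exceeds a power of $\log N$. Their proof first establishes two-sided spectral concentration of $\bK_N$, using truncated kernels and the matrix Bernstein inequality. It then expands both errors into traces and splits the difference into five terms. Bounding these takes four further lemmas, with several Schur complement estimates and three separate moment computations.

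We compare the weights in \eqref{eq:weights} directly. The vector $\ba$ minimizes
\begin{equation}\label{eq:LS}
\bb\longmapsto \sP(\phi_0-\bb^\top\bphi)^2+\lambda\|\bb\|^2,
\end{equation}
and $\ba_N$ minimizes the same expression with $\sP_N$ in place of $\sP$. This is a regression with $n$ parameters and $N$ independent samples, which explains the rate $\sqrt{n/N}$. If $r:=\phi_0-\ba^\top\bphi$ is the population residual, subtracting the two normal equations gives
\begin{equation}\label{eq:key}
(\bK_N+\lambda\Id)(\ba_N-\ba)=(\sP_N-\sP)(\bphi\, r).
\end{equation}
The right-hand side is an average of independent centered vectors. On the left-hand side it suffices to know that $\bK_N\succcurlyeq c\bK$ for some constant $c>0$. The square root of the generalization error is a seminorm, so the triangle inequality finishes the proof.

\subsection{Our Contributions}
We prove \cite[Theorem 2.11]{WZ23} along these lines, for every growth exponent of $\sigma$ and every $\lambda\ge0$ (Theorem~\ref{thm:main}). The factor $1+\lambda^2$ in the width requirement and the factor $1+\lambda$ in the error bound disappear. The complete argument is in Appendices~\ref{app:norms} and~\ref{app:main}. Beyond Hermite expansions, it uses two textbook facts: Gaussian hypercontractivity, and symmetrization with contraction.

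The other two results of \cite{WZ23} on the generalization error are short consequences (Theorems~\ref{thm:poly} and~\ref{thm:lower}). In particular, the polynomial approximation barrier holds for every width and every realization of the first layer. For completeness, Section~\ref{sec:train} treats the training error and cross-validations, on which nothing else here depends.

\subsection{Related Work}
\paragraph{Approximation of KRR by RFRR}
The model, the theorems that we reprove, and the idea of cutting the Hermite expansion at the degree of orthogonality are due to \cite{WZ23}, whose proof adapts parts of \cite{MZ22}. We know of no other proof of their Theorem 2.11. Risk bounds for random data appear in \cite{RR17,Wan19,MMM22}, and relative spectral approximations of the kernel are used in \cite{AKM17}. Closest to our viewpoint is \cite{CMM21}, which exploits the fact that the dual of random feature interpolation is underparameterized. The dual variable there is attached to the labels, and the bound carries a factor $\|\bK^{-1/2}\by\|$, typically of order $\sqrt n$. Problem \eqref{eq:LS} is attached to the test point, and its residual has bounded norm. Its population form is the classical characterization of kriging weights \cite{Ste99}.

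\paragraph{Least Squares with Random Design}
Reducing a least squares problem to a lower bound on the design and a bound on the correlation with the residual is standard, both in statistics \cite{HKZ14,Men15,Oli16} and in sketching \cite{DMMS11}. Identity \eqref{eq:key} is this reduction with neurons as samples.

\paragraph{The Small-Ball Method}
Our lower bound on $\bK_N$ is a simple instance of the method of Koltchinskii and Mendelson \cite{KM15}. A small-ball property for random features was derived in \cite[Appendix C]{CMM21} from the Carbery--Wright inequality, under a decay condition on the Hermite coefficients. For polynomial features, hypercontractivity is combined with a least singular value bound in \cite{PXZ26}. In our setting near orthogonality makes decay conditions unnecessary.

\section{Main results}\label{sec:main}
\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\preccurlyeq$ for the Loewner order, and ${}^{\odot k}$ for entrywise powers. For a function on $\R$ or $\R^d$, $\|\cdot\|_p$ is the $L^p$ norm under the standard Gaussian measure. A function $g\in L^2$ on $\R$ has an expansion $g=\sum_{k\ge0}\zeta_k(g)h_k$ in normalized Hermite polynomials, and we set $g_{>\ell}^2:=\sum_{k>\ell}\zeta_k^2(g)$.

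As in \cite{WZ23}, the integer $\ell\ge0$ is fixed. Constants $C,c>0$ depend only on $\sigma$ (with its exponent $C_\sigma$) and $\ell$, and on $\tau,\sigma_\eps$ when the teacher is involved. They never depend on $n,d,N,\lambda$ or the data. We take $N\ge3$, and read an inverse as a pseudoinverse if the matrix is singular.

\subsection{Model Assumptions}
\begin{assumption}[Network]\label{as:net}
The neurons $\bw_1,\dots,\bw_N$ are independent $\cN(0,\Id)$ vectors, and $|\sigma(t)|\le C_\sigma(1+|t|)^{C_\sigma}$ for all $t\in\R$ and some $C_\sigma>0$.
\end{assumption}

With $\tilde\bX:=[\bx_0,\bX]$, orthogonality is measured by
\[
\Delta_\ell:=\|(\bX^\top\bX)^{\odot(\ell+1)}-\Id\|_F,\quad
\gamma:=\|(\bX^\top\bx)^{\odot(\ell+1)}\|,\quad
\tD:=\|(\tilde\bX^\top\tilde\bX)^{\odot(\ell+1)}-\Id\|_F ,
\]
so that $\tD^2=\Delta_\ell^2+2\gamma^2$.

\begin{assumption}[Data]\label{as:data}
The matrix $\bX$ is deterministic, while $\bx$ may be random. Almost surely, $\bx_0,\dots,\bx_n$ are unit vectors and $\tD\le1/2$. Moreover, $\lambda_0:=\frac12\sigma_{>\ell}^2>0$.
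\end{assumption}

\begin{assumption}[Teacher]\label{as:teacher}
The labels are $y_i=f^*(\bx_i)+\eps_i$, where $f^*(\bz)=\tau(\bbeta^\top\bz)$, $\tau\in L^2$, $\bbeta\sim\cN(0,\Id)$ and $\beps\sim\cN(0,\sigma_\eps^2\Id)$. The variables $\bW,\bx,\bbeta,\beps$ are independent, and
\begin{equation}\label{eq:support}
\zeta_k(\sigma)=0\ \Longrightarrow\ \zeta_k(\tau)=0\qquad(0\le k\le\ell).
\end{equation}
\end{assumption}

The generalization error of a predictor is $\cL(\hat f):=\E_{\bx,\bbeta,\beps}(\hat f(\bx)-f^*(\bx))^2$. For RFRR it is a function of $\bW$, and the probabilities in our theorems refer to $\bW$.

\begin{remark}[Comparison to the hypotheses of \cite{WZ23}]\label{rmk:hyp}
Their condition $n\ge\max\{n_0,n_1\}$ gives $\Delta_\ell,\gamma\le\sigma_{>\ell}^2/(4\|\sigma\|_4^2)\le1/4$. Hence $\tD^2\le3/16$, and Assumption~\ref{as:data} holds. Their asymptotic assumptions also give $\E_{\bx}\tD\to0$, by bounded convergence.

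Two misprints need mention. First, the sum defining $\sigma_{>\ell}^2$ in their Assumption 2.3 should start at $k=0$, as it does in their proofs. Second, their Assumption 2.9 prints the converse of \eqref{eq:support}, whereas the proof of their Lemma C.7 uses \eqref{eq:support} to dominate the kernel of $\tau$ by that of $\sigma$. Section~\ref{sec:example} shows that the theorem is false under the converse alone.
\end{remark}

\subsection{Norm Comparisons from the Power Expansion}
For $g\in L^2$ and $\bv=(v_0,\dots,v_n)\in\R^{n+1}$, define
\[
g_{\bv}(\bw):=\sum_{i=0}^nv_i\,g(\bw^\top\bx_i).
\]
For example, $r=\sigma_{(1,-\ba)}$ and $\|\sigma_{(0,\bu)}\|_2^2=\bu^\top\bK\bu$. The proof of the main theorem uses near orthogonality only through the following proposition.

\begin{prop}\label{prop:norms}
Under Assumptions~\ref{as:net} and~\ref{as:data}, the following hold for all $\bv\in\R^{n+1}$.
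\begin{enumerate}
\item[(i)] $\|\sigma_{\bv}\|_2^2\ge\lambda_0\|\bv\|^2$. In particular, $\bK\succcurlyeq\lambda_0\Id$.
\item[(ii)] Let $f,g\in L^2$ with $g_{>\ell}^2>0$, and suppose that $\zeta_k(g)=0$ implies $\zeta_k(f)=0$ for $k\le\ell$. Then $\|f_{\bv}\|_2\le C\|g_{\bv}\|_2$, where $C$ depends only on $f,g,\ell$.
\item[(iii)] $\|\sigma_{\bv}\|_1\ge\kappa\|\sigma_{\bv}\|_2$, where $\kappa\in(0,1]$ depends only on $\sigma,\ell$.
\end{enumerate}
\end{prop}

Parts (i) and (ii) correspond to Proposition 2.4 and Lemma C.7 of \cite{WZ23}, and we prove them afresh. Part (iii) is what lets us dispense with matrix concentration.

\subsection{Generalization Error Approximation}
\begin{theorem}[Generalization error approximation]\label{thm:main}
Let Assumptions~\ref{as:net}--\ref{as:teacher} hold, let $\lambda\ge0$, and put $\eta^2:=n\log^{C_\sigma}(n+1)/N$. If $\delta\in(0,1)$ and $N\ge C_1n/\delta^2$, then with probability at least $1-\delta$,
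\begin{equation}\label{eq:general}
\big|\cL(\fRF)-\cL(\fK)\big|\le C\Big(\frac{\eta}{\sqrt\delta}+\frac{\eta^2}{\delta}\Big).
\end{equation}
In particular, if $N/\log^{2C_\sigma}(N)\ge C_1n$, then with probability at least $1-\log^{-C_\sigma}(N)$,
\begin{equation}\label{eq:main}
\big|\cL(\fRF)-\cL(\fK)\big|\le C_2\log^{C_\sigma}(N)\sqrt{\frac nN}.
\end{equation}
Here $C_1$ depends only on $\sigma,\ell$, while $C$ and $C_2$ depend also on $\tau,\sigma_\eps$.
\end{theorem}

Estimate \eqref{eq:main} implies \cite[Theorem 2.11]{WZ23}. A single event can be chosen for all $\lambda\ge0$ at once; see Remark~\ref{rmk:uniform}.

\subsection{Replacing KRR by a Polynomial KRR}
The polynomial KRR of \cite{WZ23} is $\fL(\bx):=\ba_\ell^\top\by$, where $\ba_\ell:=(\bK_\ell+\lambda\Id)^{-1}\bk_\ell$ and
\[
\bK_\ell:=\sum_{k=0}^\ell\zeta_k^2(\sigma)(\bX^\top\bX)^{\odot k}+\sigma_{>\ell}^2\Id,\qquad
\bk_\ell:=\sum_{k=0}^\ell\zeta_k^2(\sigma)(\bX^\top\bx)^{\odot k}.
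\]

\begin{theorem}\label{thm:poly}
Under Assumptions~\ref{as:net}--\ref{as:teacher}, $\big|\cL(\fL)-\cL(\fK)\big|\le C\,\E_{\bx}\tD$ for every $\lambda\ge0$.
\end{theorem}

This is the generalization bound in \cite[Theorem 2.12]{WZ23}, again without the factor $1+\lambda$.

\subsection{Polynomial Approximation Barrier}
Barriers of this kind go back to \cite{GMMM21,DWY21} for random data. Below, $\tau_{>\ell}^2$ is the quantity denoted by $\|P_{>\ell}f^*\|_2^2$ in \cite{WZ23}.

\begin{theorem}[Lower bound on the generalization error]\label{thm:lower}
Let Assumptions~\ref{as:net}--\ref{as:teacher} hold. Every predictor $\hat f(\bx)=\bb^\top\by$, with $\bb$ a function of $(\bx,\bX,\bW)$, satisfies for every $\bW$
\begin{equation}\label{eq:anylinear}
\cL(\hat f)\ge(1-2\E_{\bx}\gamma^2)\,\tau_{>\ell}^2+\sigma_\eps^2\,\E_{\bx}\|\bb\|^2 .
\end{equation}
Moreover, if $\lambda\ge0$ and $N/\log^{2C_\sigma}(N)\ge C_1n$, then with probability at least $1-\log^{-C_\sigma}(N)$,
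\begin{equation}\label{eq:lower}
\cL(\fRF)\ge\tau_{>\ell}^2+\sigma_\eps^2\,\E_{\bx}\big[\bk_\ell^\top(\bK_\ell+\lambda\Id)^{-2}\bk_\ell\big]-C\Big(\E_{\bx}\tD+\log^{C_\sigma}(N)\sqrt{\frac nN}\Big).
\end{equation}
\end{theorem}

In the regime of \cite[Theorem 2.13]{WZ23}, the last term of \eqref{eq:lower} tends to zero, so that theorem follows.

\subsection{Training Error and Cross-validations}\label{sec:train}
For ridge regression with kernel matrix $\bH$, let $\bG:=(\bH+\lambda\Id)^{-1}$. The training error, generalized cross-validation, and leave-one-out cross-validation (through its classical shortcut formula) are the three statistics
\begin{equation}\label{eq:stats}
\mathcal E(\bH):=\frac1n\|\bD\bG\by\|^2,\qquad
\bD=\lambda\Id,\quad \bD=\Big(\frac1n\operatorname{Tr}\bG\Big)^{-1}\Id,\quad \bD=\operatorname{diag}(\bG)^{-1}.
\end{equation}

\begin{theorem}\label{thm:train}
Let Assumptions~\ref{as:net} and~\ref{as:data} hold, and put $t_N:=\log^{(1+C_\sigma)/2}(N)\sqrt{n/N}$. For all three statistics, all $\lambda\ge0$ and all $\by$, we have $|\mathcal E(\bK_\ell)-\mathcal E(\bK)|\le C\Delta_\ell\|\by\|^2/n$. If $t_N\le c$, then on one event of probability at least $1-N^{-2}$ we also have $|\mathcal E(\bK_N)-\mathcal E(\bK)|\le Ct_N\|\by\|^2/n$. For the training error, both bounds may be multiplied by $\min\{1,\lambda^2\}$.
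\end{theorem}

This gives the rest of \cite[Theorem 2.12]{WZ23}, and it gives \cite[Theorems 2.7 and 2.8]{WZ23} when $C_\sigma\ge1$. For $C_\sigma<1$ the power of the logarithm in $t_N$ exceeds the one printed in those two theorems, and we do not claim the smaller power. Here, and only here, we use the matrix Bernstein inequality as \cite{WZ23} does.

\section{An Example}\label{sec:example}
We show that \eqref{eq:main} fails if \eqref{eq:support} is replaced by its converse. This section uses the appendix, but no proof there depends on it.

Take $\sigma=\operatorname{sign}$, $C_\sigma=1$, $\tau(t)=1+t$, $\lambda=0$ and $N=n^4$. For orthonormal $\be_0,\dots,\be_{n+1}$, let
\[
\bx_i=n^{-1/2}\be_0+(1-n^{-1})^{1/2}\be_i\quad(1\le i\le n),\qquad
\bx=n^{-1/4}\be_0+(1-n^{-1/2})^{1/2}\be_{n+1}.
\]
Then $\Delta_0\to1$ and $\Delta_1\to0$, so $\ell=1$ in \cite{WZ23}, and $\sqrt n\,\gamma=n^{-1/2}\to0$. Both $\zeta_0(\tau)$ and $\zeta_1(\tau)$ are nonzero, so all the hypotheses printed there hold. Condition \eqref{eq:support} fails because $\zeta_0(\sigma)=0$.

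The error of the predictor $\bb^\top\by$ is $(1-\one^\top\bb)^2$ plus its error for the teacher $t\mapsto t$. That teacher satisfies \eqref{eq:support}. With $\bu:=\ba_N-\ba$, estimate \eqref{eq:general} therefore gives
\begin{equation}\label{eq:example}
\cL(\fRF)-\cL(\fK)=2(\one^\top\ba-1)\,\one^\top\bu+(\one^\top\bu)^2+O_{\P}\big(\sqrt{n\log n/N}\big).
\end{equation}
The kernel of $\sigma$ is $\frac2\pi\arcsin$ of the inner product. Hence $\bK\one=\mu\one$ with $\mu\to1+2/\pi$, and $\ba=\alpha\one$ with $\alpha\sim\frac{2}{\pi+2}n^{-3/4}$.

Let $S:=\one^\top\bphi$, so that $\|S\|_2^2=\mu n$ and $r=\phi_0-\alpha S$. Given $\bw^\top\be_0$, the variables $\phi_1,\dots,\phi_n$ are independent signs with mean $O(|\bw^\top\be_0|/\sqrt n)$, so $\|S\|_4^2=O(n)$. Consequently
\[
\sP(Sr)=0,\qquad \|Sr\|_2=\sqrt{\mu n}+O(n^{1/4}),\qquad \sup|Sr|=O(n^{5/4}).
\]
Second moments give $\|\bK_N-\bK\|_F=O_{\P}(1/n)$ and $\|\sP_N(\bphi r)\|=O_{\P}(\sqrt{n/N})$. Since $\bK\succcurlyeq\lambda_0\Id$, identity \eqref{eq:key} yields $\one^\top\bu=\mu^{-1}\sP_N(Sr)+o_{\P}(\sqrt{n/N})$. By Lindeberg's theorem, $\sqrt{\mu N/n}\,\one^\top\bu$ converges in law to $\cN(0,1)$. Thus \eqref{eq:example}, divided by $n^{1/4}\sqrt{n/N}$, has a nondegenerate Gaussian limit. For any $C_2$, the bound \eqref{eq:main} fails with probability tending to one.

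\section{Conclusion}
At a fixed test point, an overparameterized random feature model is an underparameterized regression over its neurons. Near orthogonality makes the $L^1$ and $L^2$ norms equivalent for this regression, and it lets the norm of the student control that of the teacher. These two facts and one variance bound account for the approximation of KRR by RFRR. It would be interesting to know whether the same norm comparisons hold for the features of deeper networks.

\appendix

\section{Standard Tools}
\paragraph{Hermite polynomials} For unit vectors $\bz,\bz'$ and $\bw\sim\cN(0,\Id)$, we have \cite[Chapter 11]{OD14}
\begin{equation}\label{eq:hermite}
\E\big[h_j(\bw^\top\bz)h_k(\bw^\top\bz')\big]=\delta_{jk}(\bz^\top\bz')^k .
\end{equation}

\paragraph{Hypercontractivity} Let $TF(\bw):=\E_{\bw'}F(\sqrt{1/3}\,\bw+\sqrt{2/3}\,\bw')$, where $\bw'\sim\cN(0,\Id)$. For a unit vector $\bz$, the operator $T$ multiplies $h_k(\bw^\top\bz)$ by $3^{-k/2}$. In every dimension \cite{Nel73}, \cite[Chapter 11]{OD14},
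\begin{equation}\label{eq:hyper}
\|TF\|_2\le\|F\|_{4/3}.
\end{equation}

\paragraph{Symmetrization and contraction} Let $\mathcal F$ be a bounded subset of a finite-dimensional space of integrable functions, and let $\xi_1,\dots,\xi_N$ be independent uniform signs, independent of $\bW$. By \cite[Lemma 2.3.1]{VW96} and \cite[Theorem 4.12]{LT91},
\begin{equation}\label{eq:contraction}
\E\sup_{F\in\mathcal F}\big|\sP_N|F|-\sP|F|\big|\le4\,\E\sup_{F\in\mathcal F}\Big|\frac1N\sum_{j=1}^N\xi_jF(\bw_j)\Big|.
\end{equation}

\section{Proofs of the Results in Section~\ref{sec:main}}

\subsection{Proof of Proposition~\ref{prop:norms}}\label{app:norms}
By \eqref{eq:hermite},
\begin{equation}\label{eq:expansion}
\|g_{\bv}\|_2^2=\sum_{k\ge0}\zeta_k^2(g)\,q_k(\bv),\qquad
q_k(\bv):=\bv^\top(\tilde\bX^\top\tilde\bX)^{\odot k}\bv=\|(h_k)_{\bv}\|_2^2\ge0 .
\end{equation}
The matrix $(\tilde\bX^\top\tilde\bX)^{\odot k}$ has unit diagonal, and the absolute values of its other entries do not increase with $k$. Therefore
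\begin{equation}\label{eq:tail}
\big|q_k(\bv)-\|\bv\|^2\big|\le\tD\|\bv\|^2\le\tfrac12\|\bv\|^2\qquad(k>\ell),
\end{equation}
and so
\begin{equation}\label{eq:sandwich}
\tfrac12Q_g(\bv)\le\|g_{\bv}\|_2^2\le\tfrac32Q_g(\bv),\qquad
Q_g(\bv):=\sum_{k=0}^{\ell}\zeta_k^2(g)\,q_k(\bv)+g_{>\ell}^2\|\bv\|^2 .
\end{equation}
Keeping only the last term of $Q_\sigma$ gives (i). Comparing the $\ell+2$ nonnegative terms of $Q_f$ and $Q_g$ one by one gives (ii).

For (iii), note that $T\sigma_{\bv}=g_{\bv}$, where $g:=\sum_k3^{-k/2}\zeta_k(\sigma)h_k$ has its nonzero coefficients in the same degrees as $\sigma$. By (ii), \eqref{eq:hyper} and H\"older's inequality,
\[
\|\sigma_{\bv}\|_2\le C\|T\sigma_{\bv}\|_2\le C\|\sigma_{\bv}\|_{4/3}\le C\|\sigma_{\bv}\|_1^{1/2}\|\sigma_{\bv}\|_2^{1/2}.
\]
This is (iii) with $\kappa=C^{-2}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
The test point $\bx$ is fixed until the end of the three lemmas. For weights $\bb\in\R^n$, let
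\begin{equation}\label{eq:risk}
R(\bb):=\E_{\bbeta,\beps}\big(f^*(\bx)-\bb^\top\by\big)^2=\|\tau_{(1,-\bb)}\|_2^2+\sigma_\eps^2\|\bb\|^2 .
\end{equation}
Thus $\cL(\fK)=\E_{\bx}R(\ba)$ and $\cL(\fRF)=\E_{\bx}R(\ba_N)$. Comparing the minimizer $\ba$ of \eqref{eq:LS} with $\bb=0$ shows that
\begin{equation}\label{eq:residual}
\|r\|_2=\|\sigma_{(1,-\ba)}\|_2\le\|\sigma\|_2 .
\end{equation}

\begin{lemma}[Perturbing the kernel]\label{lem:perturb}
Let $\bK'$ be symmetric with $\bK'\succcurlyeq c\bK$ for a constant $c>0$, and let $\bk'\in\R^n$. Put
\[
\ba':=(\bK'+\lambda\Id)^{-1}\bk',\qquad \bmm:=(\bk'-\bk)-(\bK'-\bK)\ba,\qquad s:=\|\bmm\|/\sqrt{1+\lambda}.
\]
Then $|R(\ba')-R(\ba)|\le C(s+s^2)$.
\end{lemma}
\begin{proof}
Let $\bu:=\ba'-\ba$. Since $\lambda\ba=\bk-\bK\ba$, we have $(\bK'+\lambda\Id)\bu=\bmm$. Hence
\[
c\,\|\sigma_{(0,\bu)}\|_2^2\le\bu^\top(\bK'+\lambda\Id)\bu=\bmm^\top(\bK'+\lambda\Id)^{-1}\bmm\le\frac{\|\bmm\|^2}{c\lambda_0+\lambda}\le Cs^2 .
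\]
By \eqref{eq:risk}, $R(\bb)=p(1,-\bb)^2$ for the seminorm $p(\bv):=(\|\tau_{\bv}\|_2^2+\sigma_\eps^2\sum_{i\ge1}v_i^2)^{1/2}$. Condition \eqref{eq:support} and Proposition~\ref{prop:norms}(i), (ii) give $p(\bv)\le C\|\sigma_{\bv}\|_2$. So $\sqrt{R(\ba)}\le C$ by \eqref{eq:residual}, and $|\sqrt{R(\ba')}-\sqrt{R(\ba)}|\le p(0,\bu)\le Cs$. The claim follows.
\end{proof}

\begin{lemma}[Lower bound on the empirical kernel]\label{lem:lowerK}
With probability at least $1-8\kappa^{-1}\sqrt{n/N}$, we have $\bK_N\succcurlyeq\frac{\kappa^2}{4}\bK$.
\end{lemma}
\begin{proof}
Let $\bpsi:=\bK^{-1/2}\bphi$, so that $\sP(\bpsi\bpsi^\top)=\Id$, and let $\mathcal F:=\{\bu^\top\bpsi:\|\bu\|=1\}$. Every $F\in\mathcal F$ has the form $\sigma_{\bv}$ and satisfies $\|F\|_2=1$, so $\sP|F|\ge\kappa$ by Proposition~\ref{prop:norms}(iii). By \eqref{eq:contraction} and the Cauchy--Schwarz inequality,
\[
\E\sup_{F\in\mathcal F}\big|\sP_N|F|-\sP|F|\big|\le4\,\E\Big\|\frac1N\sum_{j=1}^N\xi_j\bpsi(\bw_j)\Big\|\le4\sqrt{\frac nN}.
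\]
By Markov's inequality, the supremum is at most $\kappa/2$ with the stated probability. In that case $\sP_NF^2\ge(\sP_N|F|)^2\ge\kappa^2/4$ for all $F\in\mathcal F$, which is the claim.
\end{proof}

\begin{lemma}[Variance]\label{lem:variance}
For every $\bv\in\R^{n+1}$, $\ \E_{\bW}\|(\sP_N-\sP)(\bphi\,\sigma_{\bv})\|^2\le C\eta^2\|\sigma_{\bv}\|_2^2$.
\end{lemma}
\begin{proof}
By independence, the left-hand side is at most $\frac1N\sum_{i=1}^n\sP(\phi_i^2\sigma_{\bv}^2)$. Let $B:=2\sqrt{\log(n+1)}$. Where $|\bw^\top\bx_i|\le B$, we have $\phi_i^2\le C\log^{C_\sigma}(n+1)$. The complementary event has probability at most $2(n+1)^{-2}$. H\"older's inequality with exponents $4,4,2$ then gives
\[
\sP(\phi_i^2\sigma_{\bv}^2)\le C\log^{C_\sigma}(n+1)\,\|\sigma_{\bv}\|_2^2+\|\sigma\|_8^2\,\|\sigma_{\bv}\|_8^2\,\frac{\sqrt2}{n+1}.
\]
By the triangle inequality and Proposition~\ref{prop:norms}(i), $\|\sigma_{\bv}\|_8^2\le(n+1)\|\sigma\|_8^2\|\bv\|^2\le C(n+1)\|\sigma_{\bv}\|_2^2$. So the second term is absorbed by the first, and we sum over $i$.
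\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_1:=(16/\kappa)^2$. By Lemma~\ref{lem:lowerK}, $\bK_N\succcurlyeq\frac{\kappa^2}4\bK$ outside an event of probability at most $\delta/2$, and this event does not involve $\bx$. For $(\bK',\bk')=(\bK_N,\bk_N)$, the vector in Lemma~\ref{lem:perturb} is $\bmm=(\sP_N-\sP)(\bphi\,r)$. Lemma~\ref{lem:variance} and \eqref{eq:residual} give $\E_{\bx}\E_{\bW}\|\bmm\|^2\le C\eta^2$. By Fubini's theorem and Markov's inequality, $\E_{\bx}s^2\le2C\eta^2/\delta$ outside another event of probability at most $\delta/2$. Averaging Lemma~\ref{lem:perturb} over $\bx$ proves \eqref{eq:general}.

Now let $\delta=\log^{-C_\sigma}(N)$. The width condition becomes $N\ge C_1n\log^{2C_\sigma}(N)$. It implies $n+1\le N$, and so $\eta^2/\delta\le n\log^{2C_\sigma}(N)/N\le1$. This proves \eqref{eq:main}.
\end{proof}

\begin{remark}[One event for all $\lambda$]\label{rmk:uniform}
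The event of Lemma~\ref{lem:lowerK} does not involve $\lambda$, so it suffices to show that $\E_{\bx,\bW}\sup_{\lambda\ge0}s_\lambda^2\le C\eta^2$. Here subscripts record the dependence on $\lambda$. We have $\partial_\lambda r_\lambda=\bphi^\top(\bK+\lambda\Id)^{-1}\ba_\lambda$, whose $L^2$ norm is at most $\|\bphi^\top\ba_\lambda\|_2/(\lambda_0+\lambda)\le2\|\sigma\|_2/(\lambda_0+\lambda)$ by \eqref{eq:residual}. Lemma~\ref{lem:variance} gives $(\E\|\partial_\lambda\bmm_\lambda\|^2)^{1/2}\le C\eta/(1+\lambda)$. The required bound follows by applying Minkowski's inequality to
\[
\sup_{\lambda\ge0}s_\lambda\le\|\bmm_0\|+\int_0^\infty\frac{\|\partial_\lambda\bmm_\lambda\|}{\sqrt{1+\lambda}}\,d\lambda .
\]
\end{remark}

\subsection{Proof of Theorem~\ref{thm:poly}}
Apply Lemma~\ref{lem:perturb} with $(\bK',\bk')=(\bK_\ell,\bk_\ell)$. Since $\bu^\top\bK_\ell\bu=Q_\sigma(0,\bu)$, \eqref{eq:sandwich} gives $\bK_\ell\succcurlyeq\frac23\bK$. Let $\bE$ be the symmetric matrix of the quadratic form $Q_\sigma(\bv)-\|\sigma_{\bv}\|_2^2$. Its last $n$ rows are $[\bk_\ell-\bk,\ \bK_\ell-\bK]$, and $\|\bE\|\le\sigma_{>\ell}^2\tD$ by \eqref{eq:tail}. Hence $\|\bmm\|\le\|\bE\|\,\|(1,-\ba)\|\le C\tD$, by Proposition~\ref{prop:norms}(i) and \eqref{eq:residual}. As $\tD\le1/2$, we get $|R(\ba_\ell)-R(\ba)|\le C\tD$, and we average over $\bx$. \qed

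\subsection{Proof of Theorem~\ref{thm:lower}}
For $k>\ell$, the Cauchy--Schwarz inequality and \eqref{eq:tail} give
\[
q_k(1,-\bb)=1-2\bb^\top(\bX^\top\bx)^{\odot k}+q_k(0,\bb)\ge1-2\gamma\|\bb\|+\tfrac12\|\bb\|^2\ge1-2\gamma^2 .
\]
Expand \eqref{eq:risk} by \eqref{eq:expansion} and discard the terms with $k\le\ell$. This leaves $R(\bb)\ge(1-2\gamma^2)\tau_{>\ell}^2+\sigma_\eps^2\|\bb\|^2$, which proves \eqref{eq:anylinear}.

For the teacher $\tau=0$ with $\sigma_\eps=1$, we have $R(\bb)=\|\bb\|^2$. The weights do not depend on the teacher, so Theorems~\ref{thm:main} and~\ref{thm:poly} for this teacher show that, with the stated probability,
\[
\big|\E_{\bx}\|\ba_N\|^2-\E_{\bx}\|\ba_\ell\|^2\big|\le C\Big(\log^{C_\sigma}(N)\sqrt{\frac nN}+\E_{\bx}\tD\Big).
\]
Insert this in \eqref{eq:anylinear} with $\bb=\ba_N$. Since $\|\ba_\ell\|^2=\bk_\ell^\top(\bK_\ell+\lambda\Id)^{-2}\bk_\ell$ and $2\gamma^2\le\tD$, we obtain \eqref{eq:lower}. \qed

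\subsection{Proof of Theorem~\ref{thm:train}}
Let $\bH_0\succcurlyeq\lambda_0\Id$ have all diagonal entries equal to $\|\sigma\|_2^2$, and suppose that
\begin{equation}\label{eq:spectral}
(1-t)\bH_0\preccurlyeq\bH\preccurlyeq(1+t)\bH_0,\qquad 0\le t\le\tfrac12 .
\end{equation}
Define $\bG_0,\bD_0$ from $\bH_0$ as in \eqref{eq:stats}, and put $A:=\|\bD_0\|\|\bG_0\|$. Then $(1+t)^{-1}\bG_0\preccurlyeq\bG\preccurlyeq(1-t)^{-1}\bG_0$, so $\|\bG-\bG_0\|\le2t\|\bG_0\|$ and $\|\bD-\bD_0\|\le t\|\bD_0\|$. It follows that $\|\bD\bG-\bD_0\bG_0\|\le4tA$ and
\[
|\mathcal E(\bH)-\mathcal E(\bH_0)|\le16\,tA^2\|\by\|^2/n .
\]
For the training error, $A\le\lambda/(\lambda+\lambda_0)\le C\min\{1,\lambda\}$. For the cross-validations, $[\bG_0]_{ii}\ge1/[\bG_0^{-1}]_{ii}$ gives $A\le(\lambda+\|\sigma\|_2^2)/(\lambda+\lambda_0)\le C$.

It remains to verify \eqref{eq:spectral}. For $(\bH_0,\bH)=(\bK_\ell,\bK)$ it holds with $t=\Delta_\ell$, because $\Delta_\ell$ can replace $\tD$ in \eqref{eq:tail} when $v_0=0$.

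For $(\bH_0,\bH)=(\bK,\bK_N)$, let $\bpsi:=\bK^{-1/2}\bphi$ and $\Omega:=\{\bw:\max_{1\le i\le n}|\bw^\top\bx_i|^2\le10\log N\}$. If $c$ is small, then $N\ge4n$, and so $\P(\Omega^c)\le2N^{-4}$. Thus all neurons lie in $\Omega$ with probability at least $1-2N^{-3}$, and
\[
\|\sP(\bpsi\bpsi^\top1_\Omega)-\Id\|\le(\sP\|\bpsi\|^4)^{1/2}\,\P(\Omega^c)^{1/2}\le CnN^{-2}.
\]
On $\Omega$ we have $\|\bpsi\|^2\le L:=Cn\log^{C_\sigma}(N)$. The independent centered symmetric matrices $\bY_j:=(\bpsi\bpsi^\top1_\Omega)(\bw_j)-\sP(\bpsi\bpsi^\top1_\Omega)$ therefore satisfy $\|\bY_j\|\le L$ and $\E\bY_j^2\preccurlyeq L\Id$. For such matrices, the matrix Bernstein inequality \cite[Theorem 5.4.1]{Ver18} gives
\[
\P\Big(\Big\|\frac1N\sum_{j=1}^N\bY_j\Big\|\ge\theta\Big)\le2n\exp\Big(-\frac{N\theta^2}{3L}\Big)\qquad(0\le\theta\le1).
\]
Choose $\theta^2=12L\log(N)/N=Ct_N^2$, so that the right-hand side is at most $2N^{-3}$. If $c$ is small enough, \eqref{eq:spectral} then holds with $t=Ct_N$, with probability at least $1-4N^{-3}\ge1-N^{-2}$. \qed

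\end{document}
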